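\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{obs}{Observation}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Dif}{\mathcal{D}}

\begin{document}

\title{Deconvolution with a Box under Rotation and Zoom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract: A pixel-shift camera measures the convolution of an $n\times n$ image with a $k\times k$ box. In a fixed position it can be defeated by a scene with only $O(n/k)$ edge pixels. We prove that one random rotation and zoom raises this threshold to order $n^2/\log n$, for every magnification $k\le n^{1/10-\varepsilon}$. Below the threshold, total variation minimization recovers any given scene exactly with probability $0.99$, whatever the shape and separation of its edges. No method does better by more than a constant factor, and the obstruction is a Besicovitch set. For unrestricted magnification the exponent of the threshold is $2/\alpha>1.19$, where $\alpha$ is the arithmetic Kakeya exponent.

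\medskip

A pixel-shift camera takes $k^2$ pictures with a coarse sensor, moving it in steps of $1/k$ of a pixel. Once interlaced, the pictures form the convolution of a fine image with a box. Felzenszwalb \cite{Felz24} proved that in one dimension $\ell_1$ minimization inverts this operation on signals with fewer than $\lfloor n/k\rfloor$ nonzero entries. He also observed that minimizing total variation gives good reconstructions of two-dimensional images, with $k$ as large as $20$.

Sparsity alone cannot explain the second fact. The worst-case threshold in two dimensions is still of order $n/k$, while a single edge across the picture already occupies about $n$ pixels. However, the bad images are aligned with the sensor. We ask how many edges can be recovered when the scene is arbitrary but is chosen before the camera is placed. Table~\ref{tab:result} gives the answer.

\begin{table}[h]
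\centering
\begin{tabular}{ll}
Camera pose & Threshold\\
\hline
fixed & $\Theta(n/k)$\\
random zoom & $O(n)$\\
random rotation & $O(n^2/k)$\\
random rotation and zoom, $2\le k\le n^{1/10-\varepsilon}$ & $\Theta(n^2/\log n)$
\end{tabular}
\caption{The largest $s$ such that each scene with $s$ edge cells is recovered exactly with probability $0.99$. The upper bounds hold for every decoder. The lower bounds are attained by total variation minimization. The last row is the main result (Theorems~\ref{thm:main} and~\ref{thm:tight}).}
\label{tab:result}
\end{table}

Let $2\le k<n$ and $m=\lfloor (n-1)/k\rfloor$, so that $n/2\le mk<n$. A sensor with $m\times m$ pixels corresponds to $n=mk+k-1$.

Let $x\in\R^{n\times n}$ be an image indexed by pixels $p\in\{0,\ldots,n-1\}^2$. The camera measures
$$(Ax)_p=\sum_{0\le i,j<k}x_{p+(i,j)},\qquad p\in\{0,\ldots,n-k\}^2 .$$

Let $(D_ix)_p=x_{p+e_i}-x_p$ and $(\Delta_ix)_p=x_{p+ke_i}-x_p$ wherever these are defined, and let $\nabla x=(D_1x,D_2x)$. We say that \emph{total variation recovers $x$} if $x$ is the only minimizer of $\|\nabla x'\|_1$ subject to $Ax'=Ax$.

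A \emph{scene} is a bounded Borel function $g:\R^2\to\R$. Its \emph{edge set} $E$ is the closed set of points at which $g$ is not locally constant. A \emph{cell} is a square $[i,i+1)\times[j,j+1)$ with $i,j\in\Z$. The scene \emph{has $s$ edge cells} if $E$ meets at most $s$ cells.

A \emph{pose} is a vector $w\in\R^2$ with $1\le|w|\le2$. Let $w^\perp$ be $w$ turned by a right angle. In pose $w$, pixel $p$ sees the square with sides $w,w^\perp$ and center
$$c_p=\left(p_1-\tfrac{n-1}{2}\right)w+\left(p_2-\tfrac{n-1}{2}\right)w^\perp .$$
The target $x(w)$ lists the averages of $g$ over these squares. Unless stated otherwise $w$ is uniform on the annulus $1\le|w|\le2$. The same pose is used for all $k^2$ pictures.

The proof has three steps. Recovery can fail only if the edges cover a constant fraction of a long arithmetic progression with step $kw$ or $kw^\perp$. In that case the line through the progression either carries many edges, or its edges have a large Fourier coefficient at a harmonic of the step. The first possibility is the planar Kakeya problem, and it accounts for the logarithm. We control the second by viewing the Fourier coefficients along all lines as a single Fourier extension from the hyperbolic paraboloid.

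We write $X\lesssim Y$ for $X\le CY$, and $\ee(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Constants never depend on $n$, $k$ or the scene.

A \emph{comb} is the set of pixels in $p+k\Z e_1$ (horizontal) or in $p+k\Z e_2$ (vertical), for some pixel $p$. Each comb has $m$ or $m+1$ pixels.

\begin{prop}\label{prop:kernel}
$D_1D_2Az=\Delta_1\Delta_2z$ for every $z$. The difference of the indicators of two horizontal combs in the same row lies in $\ker(A)$.
\end{prop}
\begin{proof}
The sum defining $A$ telescopes in each coordinate, which gives the identity. Any $k$ consecutive pixels of a row contain exactly one pixel of each horizontal comb in that row, which gives the second claim.
\end{proof}

Call a set $S$ of pixels \emph{thin} if it contains at most $m/8$ pixels of every comb. Let $(\nabla x)_S$ and $(\nabla x)_{\bar S}$ be the parts of $\nabla x$ indexed by $S$ and by its complement.

\begin{prop}\label{prop:thin}
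If $S$ is thin, then for all images $x,x'$ and $z=x'-x$,
$$\|\nabla z\|_1\le 4\left(\|\nabla x'\|_1-\|\nabla x\|_1\right)+8\|(\nabla x)_{\bar S}\|_1+32m^2\|Az\|_1 .$$
\end{prop}
\begin{proof}
Restrict $D_1z$ to one residue class modulo $k\Z^2$. This gives a matrix $U$ whose side lengths are $m$ or $m+1$. Each row and column of $U$ has at most $m/8$ positions in $S$.

Let $\tau$ be the $\ell_1$ norm of $\Delta_1\Delta_2D_1z$ on the same class. Up to sign, $U_{ij}-U_{ij'}-U_{i'j}+U_{i'j'}$ is the sum of $\Delta_1\Delta_2D_1z$ over a rectangle in this class. Hence
$$|U_{ij}|\le|U_{ij'}|+|U_{i'j}|+|U_{i'j'}|+\tau .$$
Average over $(i',j')$ and sum over the positions $(i,j)$ in $S$. Each of the first three terms contributes at most $\|U\|_1/8$. There are at most $m(m+1)/8\le m^2/4$ such positions, so
$$\|U_S\|_1\le\tfrac38\|U\|_1+\tfrac14m^2\tau .$$
By Proposition~\ref{prop:kernel} the numbers $\tau$ add up to $\|D_1D_1D_2Az\|_1\le8\|Az\|_1$. Summing over the classes, and treating $D_2z$ in the same way, we get
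$$\|(\nabla z)_S\|_1\le\tfrac38\|\nabla z\|_1+4m^2\|Az\|_1 .$$
The triangle inequality, applied separately on $S$ and $\bar S$, gives
$$\|\nabla x'\|_1\ge\|\nabla x\|_1-2\|(\nabla x)_{\bar S}\|_1+\|\nabla z\|_1-2\|(\nabla z)_S\|_1 .$$
Combining the last two inequalities completes the proof.
\end{proof}

\begin{obs}\label{obs:exact}
If $\nabla x$ vanishes outside a thin set, then total variation recovers $x$.
\end{obs}

Indeed, $Az=0$ and $\|\nabla x'\|_1\le\|\nabla x\|_1$ force $z$ to be constant, and $\ker(A)$ contains no nonzero constant.

The proposition also covers noise and texture. Suppose $S$ is thin, $\|y-Ax\|_1\le\delta$, and $x'$ minimizes $\|\nabla x'\|_1$ subject to $\|y-Ax'\|_1\le\delta$. Then
$$\|\nabla(x'-x)\|_1\le8\|(\nabla x)_{\bar S}\|_1+64m^2\delta .$$

Now fix a scene with $s$ edge cells. Let $E'$ be the set of points in the closed disc of radius $2n$ about the origin that are within distance $4$ of $E$. Let
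$$S(w)=\{p : c_p\in E'\}.$$
Every center $c_p$ lies in this disc. If $p\notin S(w)$, then $g$ is constant within distance $4$ of $c_p$, and this region contains the squares of $p$, $p+e_1$ and $p+e_2$. So $\nabla x(w)$ vanishes outside $S(w)$.

Call a vector $v$ with $k\le|v|\le2k$ a \emph{bad step} if, for some $c\in\R^2$, we have $c+jv\in E'$ for more than $m/8$ of the indices $j\in\{0,\ldots,m\}$. The set $B$ of bad steps is compact and $B=-B$. Let $|B|$ be its area.

\begin{obs}\label{obs:bad}
The probability that $S(w)$ is not thin is $\lesssim|B|/k^2$.
\end{obs}

This holds because the centers of a comb form a progression with step $kw$ or $kw^\perp$, and each of these vectors is uniform on $k\le|v|\le2k$.

To bound $|B|$ we use the extension operator of the hyperbolic paraboloid,
$$\Ex f(a,b,\omega)=\iint f(\xi,\eta)\,\ee(a\eta+b\xi\eta+\omega\xi)\,d\xi\,d\eta .$$
Fix $5/3<q<2$. Constants may depend on $q$. We need the bilinear theorem of Lee \cite{Lee06} and Vargas \cite{Vargas05}, in the form stated in \cite[(1.2)]{Stovall17}. If $f_1,f_2$ are supported in unit axis-parallel squares separated by distance $1$ both horizontally and vertically, then
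$$\|\Ex f_1\,\Ex f_2\|_{L^q(\R^3)}\lesssim\|f_1\|_2\|f_2\|_2 .$$

We use it after rescaling. Let $I,I'$ be intervals of length $r$ with a gap of $r$ or $2r$. Let $J,J'$ be intervals of length $\sigma$ with a gap of $\sigma$ or $2\sigma$. If $f_1,f_2$ are supported in $I\times J$ and $I'\times J'$, then
\begin{equation}\label{eq:bilinear}
\|\Ex f_1\,\Ex f_2\|_{L^q(\R^3)}\lesssim(r\sigma)^{1-2/q}\|f_1\|_2\|f_2\|_2 .
\end{equation}
When the gaps are $r$ and $\sigma$, substitute $\xi=\xi_0+r\tilde\xi$ and $\eta=\eta_0+\sigma\tilde\eta$. This acts on $(a,b,\omega)$ by a linear map of determinant $(r\sigma)^2$ and gives \eqref{eq:bilinear}. A double gap reduces to this case by enlarging both intervals by a factor $3/2$.

\begin{prop}\label{prop:maximal}
Let $f\in L^2$ be supported in $[-1,1]^2$ and let $G(\xi)=\int|f(\xi,\eta)|^2d\eta$. Then
$$\iint\sup_a|\Ex f(a,b,\omega)|^{2q}\,db\,d\omega\lesssim\int G(\xi)^q\,d\xi .$$
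\end{prop}
\begin{proof}
Let $\|T\|_*=(\iint\sup_a|T|^q\,db\,d\omega)^{1/q}$. We must show $\|(\Ex f)^2\|_*\lesssim\|G\|_q$.

For dyadic intervals $I,I'\subset[-1,1]$ of the same length $r\le1/2$, write $I\sim I'$ if they do not touch but their parents do. Their gap is then $r$ or $2r$, and each $I$ has at most three partners. The squares $I\times I'$ with $I\sim I'$ partition $[-1,1]^2$ up to a null set.

Let $f_{IJ}$ be the restriction of $f$ to $I\times J$, and let $\mu_{IJ}=\|f_{IJ}\|_2^2$. Using the partition in both variables,
$$(\Ex f)^2=\sum_{r,\sigma}\ \sum_{\substack{J\sim J'\\|J|=\sigma}}T_{rJJ'},\qquad
T_{rJJ'}=\sum_{\substack{I\sim I'\\|I|=r}}\Ex f_{IJ}\,\Ex f_{I'J'} .$$
Here $r,\sigma\le1/2$ are dyadic, and the series converges absolutely at every point since $f\in L^1$.

As a function of $a$, $T_{rJJ'}$ has spectrum in $J+J'$, an interval of length $2\sigma$. Bernstein's inequality gives
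$$\|T_{rJJ'}\|_*\lesssim\sigma^{1/q}\|T_{rJJ'}\|_{L^q(\R^3)} .$$

As a function of $\omega$, the term indexed by $I\sim I'$ has spectrum in $I+I'$. For fixed $r$ the doubles of these intervals have bounded overlap. Therefore
$$\|T_{rJJ'}\|_q^q\lesssim\sum_{I\sim I'}\|\Ex f_{IJ}\,\Ex f_{I'J'}\|_q^q .$$
This is the orthogonality lemma of \cite{TVV98}. To see it, let $P_\nu$ be smooth Fourier cutoffs to these intervals. The map $(h_\nu)\mapsto\sum P_\nu h_\nu$ is bounded from $\ell^1(L^1)$ to $L^1$ and from $\ell^2(L^2)$ to $L^2$, and we interpolate.

Now apply \eqref{eq:bilinear} and the inequality $(\mu\mu')^{q/2}\le\mu^q+\mu'^q$. For fixed $r,\sigma$ we obtain
$$\sum_{J\sim J'}\|T_{rJJ'}\|_*\lesssim r^{1-2/q}\sigma^{1-1/q}H,\qquad
H=\sum_{|J|=\sigma}\Big(\sum_{|I|=r}\mu_{IJ}^q\Big)^{1/q}.$$

We bound $H$ in two ways. First, $H\le\sum\mu_{IJ}=\|G\|_1\lesssim\|G\|_q$. Second, there are $2/\sigma$ intervals $J$, and $\sum_J\mu_{IJ}=\int_IG$. Two applications of H\"older's inequality give
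$$H\le(2/\sigma)^{1-1/q}\Big(\sum_I\Big(\int_IG\Big)^q\Big)^{1/q}\lesssim(r/\sigma)^{1-1/q}\|G\|_q .$$
Taking the smaller bound for each pair $r,\sigma$,
$$\|(\Ex f)^2\|_*\lesssim\|G\|_q\sum_{r,\sigma}r^{1-2/q}\min(r,\sigma)^{1-1/q}
\lesssim\|G\|_q\sum_r r^{2-3/q}\log(1/r).$$
The last sum is finite because $q>3/2$.
\end{proof}

Let $N=4n$, and let $V\subseteq[-N,N]^2$ be a measurable set of area $|V|$. Let $\psi(u)=(\sin\pi u/\pi u)^2$, which has integral $1$ and spectrum in $[-1,1]$. Smooth $V$ vertically by setting
$$F(t,u)=\int 1_V(t,u')\,\psi(u-u')\,du' .$$
Then $0\le F\le1$, $\iint F=|V|$, and $\int F(t,u)\,du\le2N$ for each $t$. The largest Fourier coefficient at frequency $\omega$ along a line of slope $b$ is
$$M(b,\omega)=\sup_a\left|\frac1N\int F(t,a+bt)\,\ee(\omega t)\,dt\right| .$$
Since $F$ is real, $M$ is even in $\omega$.

\begin{prop}\label{prop:lines}
$\displaystyle\int_{-1}^1M(b,0)^2\,db\lesssim\frac{|V|\log N}{N^2}$ \ and \ $\displaystyle\iint M(b,\omega)^{2q}\,db\,d\omega\lesssim|V|\,N^{q-4}$.
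\end{prop}
\begin{proof}
The first bound is a form of C\'ordoba's theorem \cite{Cordoba77}. We recall the Fourier proof from \cite{Bourgain91}. Fourier inversion in $u$ gives
$$M(b,0)\le\frac1N\int_{-1}^1|\hat F(-b\eta,\eta)|\,d\eta .$$
The range $|\eta|\le1/N$ contributes at most $2|V|/N^2$, whose square is at most $16|V|/N^2$. By Cauchy--Schwarz the square of the rest is at most
$$\frac{2\log N}{N^2}\int|\eta|\,|\hat F(-b\eta,\eta)|^2\,d\eta .$$
Integrating this over $b\in\R$ gives $2N^{-2}\log N\,\|F\|_2^2$, and $\|F\|_2^2\le|V|$.

For the second bound let $f(\xi,\eta)=\int F(N\xi,u)\,\ee(-\eta u)\,du$. This function is supported in $[-1,1]^2$. Fourier inversion in $u$ and the substitution $t=N\xi$ give
$$\frac1N\int F(t,a+bt)\,\ee(\omega t)\,dt=\Ex f(a,Nb,N\omega).$$
By Plancherel's theorem $G(\xi)=\int F(N\xi,u)^2du$. So $G\le2N$ and $\int G\le|V|/N$. Proposition~\ref{prop:maximal} yields
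$$\iint M^{2q}\lesssim N^{-2}\int G^q\le N^{-2}(2N)^{q-1}\frac{|V|}{N}\lesssim|V|\,N^{q-4}.\qedhere$$
\end{proof}

\begin{thm}\label{thm:main}
Let $5/3<q<2$. For every scene with $s$ edge cells, $S(w)$ is thin and total variation recovers $x(w)$, except with probability at most
$$C_q\,\frac{s}{n^2}\left(\log n+k^{2q}n^{q-2}\right).$$
In particular, if $k\le n^{1/10-\varepsilon}$, the probability of failure is at most $C_\varepsilon\,s\log n/n^2$.
\end{thm}
\begin{proof}
By Observations~\ref{obs:exact} and~\ref{obs:bad} it suffices to bound $|B|/k^2$.

Up to a change of sign and an exchange of the two coordinates, every step has the form $v=(\kappa,\kappa b)$ with $|b|\le1$ and $k/2\le\kappa\le2k$. The area element is $\kappa\,d\kappa\,db$. So it suffices to bound the measure of the bad pairs $(\kappa,b)$ with respect to
$$d\nu=k^{-1}d\kappa\,db\qquad\text{on }[k/2,2k]\times[-1,1].$$

Let $V$ be the set of points within distance $1$ of $E'$. Then $V\subseteq[-N,N]^2$ and $|V|\lesssim s$. Define $F$ and $M$ as above.

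Suppose $(\kappa,b)$ is bad, and write the point $c$ in the definition as $(t_0,a+bt_0)$. Let $j$ be one of the indices with $c+jv\in E'$, and let $|t-t_0-j\kappa|\le1/4$. The vertical unit segment centered at $(t,a+bt)$ lies in $V$, so
$$F(t,a+bt)\ge\int_{-1/2}^{1/2}\psi\ge4/\pi^2>0.4 .$$
We detect these values of $t$ with the Fej\'er kernel
$$\Phi(\theta)=\sum_{|h|<k}\Big(1-\frac{|h|}k\Big)\ee(h\theta)=\frac{\sin^2\pi k\theta}{k\sin^2\pi\theta}.$$
It is nonnegative, and it exceeds $0.4k$ within distance $1/(2k)$ of an integer. Since $\kappa\ge k/2$, we have $\Phi((t-t_0)/\kappa)>0.4k$ for each $t$ above. These $t$ fill more than $m/8$ disjoint intervals of length $1/2$. Hence
$$\frac1N\int F(t,a+bt)\,\Phi\Big(\frac{t-t_0}{\kappa}\Big)dt\ge\frac1N\cdot\frac m{16}\cdot0.16k\ge\frac1{800}.$$
Expanding $\Phi$, we find that every bad pair satisfies
\begin{equation}\label{eq:cases}
M(b,0)\ge\frac1{1600}\qquad\text{or}\qquad\sum_{h=1}^{k-1}M(b,h/\kappa)\ge\frac1{3200}.
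\end{equation}

By Markov's inequality and Proposition~\ref{prop:lines}, the first case has measure $\lesssim s\log n/n^2$.

In the second case we use the random zoom. The substitution $\omega=h/\kappa$ has $|d\kappa/d\omega|=\kappa^2/h\le4k^2/h$, so
$$\int M(b,h/\kappa)^{2q}\,d\nu\le\frac{4k}h\iint M(b,\omega)^{2q}\,db\,d\omega .$$
Since $\sum_{h<k}(4k/h)^{1/(2q)}\lesssim k$, Minkowski's inequality and Proposition~\ref{prop:lines} give
$$\int\Big(\sum_{h=1}^{k-1}M(b,h/\kappa)\Big)^{2q}d\nu\lesssim k^{2q}\iint M^{2q}\lesssim k^{2q}\,s\,n^{q-4}.$$
By Markov's inequality the second case has measure $\lesssim k^{2q}s\,n^{q-4}$. This proves the first statement.

Finally, $k^{2q}n^{q-2}\le1$ when $k\le n^{(2-q)/(2q)}$, and $(2-q)/(2q)$ tends to $1/10$ as $q$ decreases to $5/3$.
\end{proof}

\begin{obs}
The logarithm comes only from lines that carry many edges. Suppose every line meets $V$ in length less than $n/400$. Then the probability of failure is $\lesssim k^{2q}n^{q-2}$, even if $s$ is a constant fraction of $n^2$.
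\end{obs}

Indeed, $F$ is an average of vertical translates of $1_V$, so the first case of \eqref{eq:cases} cannot occur. In the second case we use $|V|\le4N^2$.

We turn to the limits that apply to every method. A \emph{decoder} is a Borel map that takes $w$ and $Ax(w)$ and returns an image. It \emph{fails} if this image is not $x(w)$. A set $U\subseteq\R^2$ \emph{traps} the pose $w$ if it contains the centers $c_p$ of all pixels in two distinct horizontal combs of the same row.

\begin{prop}\label{prop:trap}
Let $w$ have any distribution, and let $U$ be a union of $s$ cells that traps $w$ almost surely. For every decoder there is a scene with $4s$ edge cells and values in $[0,1]$ on which the decoder fails almost surely.
\end{prop}
\begin{proof}
Cut each cell of $U$ into nine tiles of side $1/3$. For $\lambda\in\R^{9s}$ let $g_\lambda$ take the value $\lambda_i$ on tile $i$, and the value $0$ outside $U$. Its edge set lies in the closure of $U$, which meets at most $4s$ cells.

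Fix a trapped pose. The target of $g_\lambda$ is $L\lambda$ for a linear map $L$. Let $z\in\ker(A)$ be the difference of the indicators of the two combs. A tile has diameter less than $1/2$, so a tile containing $c_p$ lies inside the square of pixel $p$. Using one such tile for each pixel of the combs, we find $\zeta$ with $L\zeta=z$.

Along any line $\lambda+\R\zeta$ the measurements are constant and the targets are distinct. So the decoder is correct at no more than one point of the line. It therefore fails for almost every $\lambda\in[0,1]^{9s}$. By Fubini's theorem, for almost every $\lambda$ it fails for almost every $w$.
\end{proof}

\begin{thm}\label{thm:tight}
For all $2\le k<n$ and every decoder, there is a scene with $O(n^2/\log n)$ edge cells on which the decoder fails for almost every pose.
\end{thm}
\begin{proof}
We use Keich's version \cite{Keich99} of the Besicovitch construction. Let $L=\lceil\frac12\log_2n\rceil$. For each binary sequence $\delta=(\delta_1,\delta_2,\ldots)$ define
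$$\phi_\delta(\tau)=\sum_{i\ge1}\delta_i2^{-i}\Big(\tau-\frac iL\Big).$$
These affine functions have every slope in $[0,1]$, and $|\phi_\delta(1/2)|\le3$.

Fix $\tau\in[0,1]$ and let $i_0=\lfloor\tau L\rfloor$. The sum of the first $i_0$ terms takes at most $2^{i_0}$ values. The remaining terms are nonpositive, and their sum has magnitude at most
$$\sum_{i>i_0}2^{-i}\,\frac{i-i_0}L=\frac{2^{1-i_0}}L .$$
So all the values $\phi_\delta(\tau)$ lie in at most $2^L$ intervals of total length at most $2/L$.

Recall that $N=4n$, and consider the lines
$$u=b_0t+\frac n{12}\,\phi_\delta\Big(\frac{t+N}{2N}\Big),\qquad b_0\in\tfrac1{96}\Z\cap[-1,1).$$
They have every slope in $[-1,1]$, and each passes within $n/4$ of the origin. For each $|t|\le N$, the values of $u$ within $4$ of one of these lines have total length $\lesssim n/L+2^L\lesssim n/\log n$. Add the same lines with the coordinates exchanged, so that every direction occurs.

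Let $U$ be the union of the cells that contain a point of the disc of radius $2n$ within distance $1$ of one of the lines. Every point of such a cell is within $1+\sqrt2$ of that line. For a slope in $[-1,1]$ this means a vertical distance of at most $4$. Integrating the preceding bound over $t$ shows that $U$ has $O(n^2/\log n)$ cells.

Given $w$, take a line of the family parallel to $w$. The centers of the rows of pixels lie on lines parallel to $w$. These are at most $2$ apart and extend at least $n/4$ to each side of the origin. So one entire row has its centers within $1$ of the chosen line, and $U$ traps $w$. Now apply Proposition~\ref{prop:trap}.
\end{proof}

\begin{obs}
For $2\le k\le n^{1/10-\varepsilon}$, total variation minimization attains the information theoretic threshold $n^2/\log n$ up to a factor depending only on $\varepsilon$. Rotation alone and zoom alone both fall short of this threshold once $k$ is much larger than $\log n$.
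\end{obs}

The first claim is Theorems~\ref{thm:main} and~\ref{thm:tight}. The second claim, and the rest of Table~\ref{tab:result}, follow from Proposition~\ref{prop:trap}. A fixed pose is trapped by $2m+2$ cells, while $S(w)$ has $O(s)$ pixels and so is thin when $s$ is a small multiple of $m$. If only $|w|$ varies, a strip of $O(n)$ cells through the origin traps every pose. If $|w|=1$ and only the direction varies, take the cells within distance $2$ of the circles of radii $0,k,\ldots,mk$ about the origin. There are $O(n^2/k)$ of them, and they contain the centers of the combs through two neighboring central pixels.

It remains to consider magnifications above $n^{1/10}$. At the extreme, the sensor size $m$ is fixed and $k\to\infty$. The combs are then progressions of bounded length, and a different Kakeya problem appears.

For a finite set $X\subset\Z$ and $\ell\ge3$, let $\Dif_\ell(X)$ be the set of $d$ such that $X$ contains $a,a+d,\ldots,a+(\ell-1)d$ for some $a$. Let $\alpha_\ell$ be the least exponent such that
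$$|\Dif_\ell(X)|\le|X|^{\alpha_\ell}$$
for all $X$, and let $\alpha=\inf_\ell\alpha_\ell$. The same inequality holds in $\Z^t$, by applying a linear map to $\Z$ that is injective on $X$ and on $X-X$.

The \emph{arithmetic Kakeya conjecture} states that $\alpha=1$. We use the following facts, for which \cite{GR19} is a convenient reference.
\begin{itemize}
\item $\alpha<1.676$, by a theorem of Katz and Tao \cite{KT02}.
\item $\alpha_\ell>1$ for every $\ell$ \cite[Theorem 1.2]{GR19}.
\item If $\Dif_\ell(X)$ has at least $K\ge2$ positive elements, then there is $Y\subset\Z$ with $|Y|\lesssim\ell^3|X|\log K$ and $\{1,\ldots,K\}\subseteq\Dif_\ell(Y)$ \cite[Proposition 2.1]{GR19}.
\end{itemize}

\begin{thm}\label{thm:allk}
For each $\beta>\alpha$ there are $m_0$ and $C$ with the following property. If $m\ge m_0$, then for every $k\ge2$ and every scene with $s$ edge cells, total variation recovers $x(w)$ except with probability at most $Cs^\beta/n^2$.
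\end{thm}
\begin{proof}
Choose $\ell$ with $\alpha_\ell\le\beta$. In this proof constants may depend on $\ell$.

We use Szemer\'edi's theorem \cite{Sz75} in the counting form given by Varnavides' argument \cite{Var59}. There are $c_0>0$ and $m_0$ such that, for $m\ge m_0$, any subset of $\{0,\ldots,m\}$ with more than $m/8$ elements contains at least $4c_0m^2$ progressions of length $\ell$ with positive difference. A given difference occurs at most $2m$ times. So at least $c_0m$ distinct differences $r\in[c_0m,m]$ occur.

Let $X$ be the set of points of $\Z^2$ within distance $\ell$ of $E'$. Then $|X|\lesssim s$. Let $W=\Dif_\ell(X)+[-\frac12,\frac12]^2$, which has area $|W|\lesssim s^\beta$.

Let $v$ be a bad step, and apply the counting theorem to the set of $j$ with $c+jv\in E'$. For at least $c_0m$ integers $r\in[c_0m,m]$, the set $E'$ contains a progression of length $\ell$ with step $rv$. Round its first point and its step to $\Z^2$. Each point moves by at most $\ell$, so the new progression lies in $X$. Thus $rv\in W$. Integrating over $v\in B$,
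$$c_0m\,|B|\le\sum_{c_0m\le r\le m}\frac{|W|}{r^2}\lesssim\frac{s^\beta}m .$$
Therefore $|B|/k^2\lesssim s^\beta/n^2$, and Observations~\ref{obs:exact} and~\ref{obs:bad} finish the proof.
\end{proof}

\begin{thm}\label{thm:allktight}
Fix $m\ge1$ and $\gamma>2/\alpha_{2m+1}$. For all large $k$ and every decoder, there is a scene with $n^\gamma$ edge cells on which the decoder fails for almost every pose.
\end{thm}
\begin{proof}
Let $\ell=2m+1$, and choose $0<\beta<\alpha_\ell$ with $2/\beta<\gamma$. There is a set $X\subset\Z$ with $|\Dif_\ell(X)|>|X|^\beta>1$. In this proof constants may depend on $m$, $\beta$ and $X$.

Let $t$ be the least integer with $|\Dif_\ell(X)|^t\ge4k+1$. Then $|X|^t\lesssim k^{1/\beta}$ and $\Dif_\ell(X^t)=\Dif_\ell(X)^t$. Map $X^t$ into $\Z$ by a linear map that is injective on $X^t-X^t$. The image has progressions with at least $2k$ positive differences. By the third fact above there is $Y\subset\Z$ with $|Y|\lesssim k^{1/\beta}\log k$ such that, for each integer $|d|\le2k$, $Y$ contains a progression $\{a+jd:|j|\le m\}$.

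We move these progressions into the field of view. Let
$$Y'=\left(Y+\lfloor k/2\rfloor\Z\right)\cap[-3n,3n].$$
Then $|Y'|\lesssim|Y|$, and in $Y'$ each progression can be chosen with $|a|\le k/4$. Let $U$ be the union of the cells within distance $m+4$ of $Y'\times Y'$. It has $O(k^{2/\beta}\log^2k)$ cells, which is at most $n^\gamma/4$ for large $k$.

Given $w$, round $kw$ to a vector $d\in\Z^2$. Then $Y'\times Y'$ contains $\{a+jd:|j|\le m\}$ for some $a$ with $|a|<n/2$. Let $p$ be a pixel whose square contains $a$, and let $p'$ be a horizontal neighbor of $p$. Both centers are within $4$ of $a$, and $|jkw-jd|\le m$ for $|j|\le m$. So the horizontal combs through $p$ and $p'$ have their centers in $U$. Thus $U$ traps every pose, and Proposition~\ref{prop:trap} applies.
\end{proof}

\begin{obs}
If $\gamma<2/\alpha$ and $m\ge m_0(\gamma)$, total variation recovers each scene with $n^\gamma$ edge cells with probability tending to $1$ as $n\to\infty$, uniformly in $k$. For $\gamma>2/\alpha$ no decoder has this property. In particular $\gamma=1.19$ is allowed, which covers scenes with edges of total length $O(n)$ on boundedly many curves. Every $\gamma<2$ is allowed if and only if the arithmetic Kakeya conjecture holds.
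\end{obs}

Since $\alpha_{2m+1}>1$, Theorem~\ref{thm:allktight} also shows that the threshold $n^2/\log n$ cannot hold for all $k$. We do not know how far it extends beyond $n^{1/10}$. The constants above are not optimized and give no useful guarantee at the image size used in \cite{Felz24}. Theorems~\ref{thm:tight} and~\ref{thm:allktight} rule out exact recovery only.

\medskip

Related work: The closest result is the one-dimensional theorem of \cite{Felz24}, which improves a bound implied by \cite{Donoho1989}. Proposition~\ref{prop:kernel} is a planar form of the recursion in \cite{Felz24}, and Proposition~\ref{prop:thin} is a nullspace argument of the standard kind. Litterio et al.\ \cite{Litterio25} demonstrate total variation deconvolution with a box on simulated and real images, and cite \cite{Felz24} for theory. Fu et al.\ \cite{Fu26} remove the kernel altogether by measuring with three coprime box sizes. Here there is a single box, and we know of no earlier sharp threshold for images in this setting. The limits in \cite{Baker02} and \cite{Lin04} concern conditioning and noise. Our results are consistent with them: $A$ sums $k^2$ values, so the noise bound after Observation~\ref{obs:exact} grows with $k$ when it is expressed in terms of pixel averages.

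Exact recovery by total variation is known for randomly sampled frequencies \cite{Candes06,NW13}, and for low frequency data when the edges are axis-parallel and separated \cite{HW22}. These results do not apply to a box, where the only randomness is the two numbers describing the pose.

The proof of Proposition~\ref{prop:maximal} follows the Whitney decomposition method of \cite{TVV98}, in the two-parameter form of \cite{Lee06,Vargas05}. What we add is the supremum in $a$ and the mixed norm, which together make both scales summable, and the application to Fourier coefficients along lines. Passing from dense subsets of lines to arithmetic progressions, as in Theorem~\ref{thm:allk}, goes back to Bourgain \cite{Bourgain99}. The product and folding steps in Theorem~\ref{thm:allktight} are like those in \cite{GR19}. Arithmetic Kakeya sets have also been used to prove lower bounds for linear hashing \cite{Bakshi26}.

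\begin{thebibliography}{99}

\bibitem{Baker02} S. Baker and T. Kanade. Limits on super-resolution and how to break them. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 24(9):1167--1183, 2002.

\bibitem{Bakshi26} A. Bakshi, A. Conway, H. Koml\'os, W. Kuszmaul, and A. Westover. Lower bounds for linear hashing via arithmetic Kakeya. arXiv:2608.24866, 2026.

\bibitem{Bourgain91} J. Bourgain. Besicovitch type maximal operators and applications to Fourier analysis. \emph{Geom. Funct. Anal.}, 1:147--187, 1991.

\bibitem{Bourgain99} J. Bourgain. On the dimension of Kakeya sets and related maximal inequalities. \emph{Geom. Funct. Anal.}, 9:256--282, 1999.

\bibitem{Candes06} E. Cand\`es, J. Romberg, and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. \emph{IEEE Trans. Inform. Theory}, 52(2):489--509, 2006.

\bibitem{Cordoba77} A. C\'ordoba. The Kakeya maximal function and the spherical summation multipliers. \emph{Amer. J. Math.}, 99:1--22, 1977.

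\bibitem{Donoho1989} D. Donoho and P. Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.}, 49(3):906--931, 1989.

\bibitem{Felz24} P. Felzenszwalb. Deconvolution with a box. arXiv:2407.11685, 2024.

\bibitem{Fu26} D. Fu, G. Litterio, P. Felzenszwalb, and R. Zia. Multiscale super resolution without image priors. arXiv:2604.21810, 2026.

\bibitem{GR19} B. Green and I. Ruzsa. On the arithmetic Kakeya conjecture of Katz and Tao. \emph{Period. Math. Hungar.}, 78:135--151, 2019. arXiv:1712.02108.

\bibitem{HW22} M. Holler and B. Wirth. Exact reconstruction and reconstruction from noisy data with anisotropic total variation. arXiv:2207.04757, 2022.

\bibitem{KT02} N. Katz and T. Tao. New bounds for Kakeya problems. \emph{J. Anal. Math.}, 87:231--263, 2002.

\bibitem{Keich99} U. Keich. On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\R^2$. \emph{Bull. London Math. Soc.}, 31:213--221, 1999.

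\bibitem{Lee06} S. Lee. Bilinear restriction estimates for surfaces with curvatures of different signs. \emph{Trans. Amer. Math. Soc.}, 358(8):3511--3533, 2006.

\bibitem{Lin04} Z. Lin and H.-Y. Shum. Fundamental limits of reconstruction-based superresolution algorithms under local translation. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 26(1):83--97, 2004.

\bibitem{Litterio25} G. Litterio, J.-D. Lizarazo-Ferro, P. Felzenszwalb, and R. Zia. Super-resolution with structured motion. arXiv:2505.15961, 2025.

\bibitem{NW13} D. Needell and R. Ward. Stable image reconstruction using total variation minimization. \emph{SIAM J. Imaging Sci.}, 6(2):1035--1058, 2013.

\bibitem{Stovall17} B. Stovall. Scale invariant Fourier restriction to a hyperbolic surface. arXiv:1710.07686, 2017.

\bibitem{Sz75} E. Szemer\'edi. On sets of integers containing no $k$ elements in arithmetic progression. \emph{Acta Arith.}, 27:199--245, 1975.

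\bibitem{TVV98} T. Tao, A. Vargas, and L. Vega. A bilinear approach to the restriction and Kakeya conjectures. \emph{J. Amer. Math. Soc.}, 11(4):967--1000, 1998.

\bibitem{Vargas05} A. Vargas. Restriction theorems for a surface with negative curvature. \emph{Math. Z.}, 249(1):97--111, 2005.

\bibitem{Var59} P. Varnavides. On certain sets of positive density. \emph{J. London Math. Soc.}, 34:358--360, 1959.

\end{thebibliography}

\end{document}
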